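# Achieving Constant Dynamic Regret in Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study no-regret learning in smooth monotone games when each player is compared with her best response in every round. The best known bound on this dynamic regret after $T$ rounds is $O(\log T)$. We propose Mean-Anchored Optimistic Gradient (MOG), an uncoupled first-order algorithm, and prove that its dynamic regret in self-play is bounded independently of $T$. After the first round, the total over all players is $O(d^8 4^d LD^2)$, where $d$ is the dimension of the game, $L$ its smoothness and $D$ its diameter. No error bound, curvature or polyhedral structure is assumed. MOG also has $O(1/t)$ last round convergence, and $O(\sqrt T)$ external regret against arbitrary opponents. The proof shows that the play is almost a self-contracted curve and therefore has finite length. We also show that exponential dependence on $d$ cannot be removed from our bounds on the path length and cumulative gap of MOG.

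## 1 Introduction

No-regret algorithms let a player who does not know the game do as well as the best fixed strategy in hindsight. When the opponents are also learning, the best response changes over time, and a more demanding benchmark is the best strategy of each round. The resulting *dynamic regret* grows linearly against an arbitrary adversary. It can be much smaller when all players learn in a monotone game, a class that contains two-player zero-sum, convex-concave and zero-sum polymatrix games.

Cai and Zheng [2023] obtained $O(\log T)$ dynamic regret in smooth monotone games and asked what the optimal bound for no-regret algorithms is. Their bound is the sum of an $O(1/t)$ last round convergence rate, and that rate is optimal in high dimension [Ouyang and Xu 2021]. However, the hard instance for round $t$ depends on $t$. It is not clear that a single game can be hard at every time scale. This leads to the question:

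*Can no-regret players have bounded dynamic regret in every smooth monotone game?*

We show that they can. We **first** introduce MOG, which pulls the optimistic gradient update towards the running average of its own iterates. It keeps the $O(1/t)$ last round rate and the $O(\sqrt T)$ worst-case regret. **Secondly**, we bound the dynamic regret of MOG by the length of the path of this running average. **Thirdly**, and this is our main contribution, we prove that the length is at most $2^{O(d)}D$ for all horizons and all games of dimension $d$. This settles the dependence on $T$ in the question of Cai and Zheng for every fixed dimension and any number of players. **Finally**, we construct games in which MOG travels a distance of $2^{\Omega(d)}D$. We do not determine the best dependence on $d$ over all algorithms.

## 2 Related Work

**Regret in self-play:** Constant *external* regret is known in monotone games [Hsieh et al. 2021] and, more recently, in all finite games [Abbadi et al. 2026; Liu et al. 2026]. These results do not control dynamic regret. Optimistic gradient [Popov 1980; Rakhlin and Sridharan 2013] has $O(\sqrt T)$ dynamic regret by its last round rate [Cai et al. 2022]. The closest work is the Accelerated Optimistic Gradient (AOG) of Cai and Zheng [2023], with $O(\log T)$. Our algorithm modifies AOG, and we adapt its safeguard and its way of combining normal cone inequalities. Under an error bound, as in matrix games, optimistic gradient converges linearly [Wei et al. 2021]. This gives finite dynamic regret, but the bound involves a condition number that is unbounded even over $2\times2$ games.

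**Last round convergence:** Anchoring [Halpern 1967] gives $O(1/t)$ rates [Yoon and Ryu 2021]. Moving anchors appear in Perolat et al. [2021] and Alcala et al. [2023], and Salimans et al. [2016] used a pull towards the historical average as a heuristic. Fast OGDA [Boţ et al. 2022] and its constrained version [Sedlmayer et al. 2023] reach $o(1/t)$, although the latter may query infeasible points. Our estimate (3) is of the same type as their weighted square-summability bounds. Neither an $o(1/t)$ rate nor such an estimate makes the gaps summable.

**Self-contracted curves:** A curve is self-contracted if it never moves away from any of its future points. Bounded curves of this kind have finite length, by a mean-width argument [Manselli and Pucci 1991; Daniilidis et al. 2015]. This has been used to bound path lengths in convex minimization [Gupta et al. 2021]. Gradient play in games can rotate and need not be self-contracted. We use a version of the mean-width argument that tolerates errors. We also recall an informal announcement by Bubeck of unpublished work with Angel, Merchán and Nazarov, according to which the extremal length is exponential in $d$. We therefore claim no novelty for the error-free case of Lemma 9 or for the existence of the curve in Lemma 11.

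## 3 Preliminary

There are $N$ players. Player $i$ chooses a strategy in a compact convex set $\mathcal X^i\subset\mathbb R^{d_i}$. Her loss $\ell^i$ is convex and differentiable in her own strategy. We write $\mathcal X=\prod_i\mathcal X^i\subset\mathbb R^d$ and assume that its Euclidean diameter is at most $D$. In round $t$ the profile $x_t$ is played, and player $i$ observes only $g^i_t=\nabla_i\ell^i(x_t)$.

**Definition (Smooth Monotone Game** [Rosen 1965]**).** Let $V=(\nabla_i\ell^i)_{i\le N}$. The game is monotone and $L$-smooth if, for all $x,y\in\mathcal X$,
$$\langle V(x)-V(y),x-y\rangle\ge0,\qquad \|V(x)-V(y)\|\le L\|x-y\|.$$

**Definition (Dynamic Regret).** The dynamic regret of player $i$ is
$$DR^i_T=\sum_{t=1}^T\Big(\ell^i(x_t)-\min_{u\in\mathcal X^i}\ell^i(u,x^{-i}_t)\Big).$$

External regret is defined in the same way, with one comparator $u$ for all rounds.

Let $\operatorname{Gap}(x)=\max_{u\in\mathcal X}\langle V(x),x-u\rangle$. It vanishes exactly at the Nash Equilibria (NE). By convexity,
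$$\sum_{i=1}^N DR^i_T\le\sum_{t=1}^T\operatorname{Gap}(x_t).\tag{1}$$
A NE $x^*$ exists, and monotonicity gives $\langle V(x),x-x^*\rangle\ge0$ for all $x\in\mathcal X$.

We write $\Pi$ for Euclidean projection onto the strategy set. A vector $n$ is *normal at* $x$ if $\langle n,y-x\rangle\le0$ for all $y\in\mathcal X$. For every $y$, the vector $y-\Pi(y)$ is normal at $\Pi(y)$.

We also use the inequality of Rogers and Shephard [1957]: every convex body $Q\subset\mathbb R^d$ satisfies
$$\operatorname{vol}(Q-Q)\le\binom{2d}{d}\operatorname{vol}(Q)\le4^d\operatorname{vol}(Q).$$

## 4 Mean-Anchored Optimistic Gradient

Each player runs the following algorithm on her own strategy set. We omit the player's index.

> **Algorithm 1: Mean-Anchored Optimistic Gradient**
>
> **Input:** learning rate $\eta=1/(8L)$ and a feasible point $x_1=z_1=a_1$. Play $x_1$ and observe $g_1$.
>
> **Output:** for $t\ge2$, the strategy $x_t$ given by
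> $$a_t=\Big(1-\frac1t\Big)a_{t-1}+\frac1t z_{t-1},\qquad b_t=\Big(1-\frac2t\Big)z_{t-1}+\frac2t a_{t-1},\qquad x_t=\Pi(b_t-\eta g_{t-1}).$$
> After observing $g_t$, set $z_t=\Pi(b_t-\eta g_t)$.
>
> **Safeguard:** once $\sum_{s=2}^t\|g_s-g_{s-1}\|^2>1000L^2D^2$, switch permanently to online gradient descent.

A player stores a constant number of vectors and does not need to know $d$, $N$ or $T$. The points $a_t,b_t,x_t,z_t$ are all feasible. The lemmas below concern the iteration without the safeguard. Theorem 5 shows that the safeguard is never triggered in self-play.

We use the notation
$$\varepsilon_t=x_t-z_t,\qquad \alpha_t=a_t-a_{t-1}=\frac{z_{t-1}-a_{t-1}}t,\qquad \Psi_t(u)=\|z_t-u\|^2+2\|a_t-u\|^2.$$
Note that $b_t=z_{t-1}-2\alpha_t$, and that $\varepsilon_1=\alpha_2=0$.

**Lemma 1.** *For any gradient sequence, any feasible $u$ and any $t\ge2$,*
$$2\eta\langle g_t,x_t-u\rangle\le\Psi_{t-1}(u)-\Psi_t(u)-2t\|\alpha_t\|^2-\|x_t-b_t\|^2-\tfrac12\|\varepsilon_t\|^2+2\eta^2\|g_t-g_{t-1}\|^2.$$

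*Proof.* The two projections give
$$2\eta\langle g_t,z_t-u\rangle\le\|b_t-u\|^2-\|z_t-u\|^2-\|z_t-b_t\|^2,$$
$$2\eta\langle g_{t-1},\varepsilon_t\rangle\le\|z_t-b_t\|^2-\|\varepsilon_t\|^2-\|x_t-b_t\|^2.$$
We add these to $2\eta\langle g_t-g_{t-1},\varepsilon_t\rangle\le\frac12\|\varepsilon_t\|^2+2\eta^2\|g_t-g_{t-1}\|^2$. Expanding the convex combinations that define $a_t$ and $b_t$ gives
$$\|b_t-u\|^2+2\|a_t-u\|^2=\Psi_{t-1}(u)-(4t-6)\|\alpha_t\|^2.$$
The claim follows since $4t-6\ge2t$ for $t\ge3$ and $\alpha_2=0$. ∎

From now on, unless stated otherwise, all players follow MOG and vectors denote joint profiles. The operator $F=\eta V$ is monotone and $\frac18$-Lipschitz. Put
$$\Phi_t(u)=\Psi_t(u)+\tfrac12\|\varepsilon_t\|^2.$$
By Cauchy–Schwarz, $\|x_t-u\|\le\|z_t-u\|+\|\varepsilon_t\|\le\sqrt{3\Phi_t(u)}$.

**Lemma 2.** *For every $u\in\mathcal X$ and $t\ge2$,*
$$\Phi_t(u)+t\|\alpha_t\|^2\le\Phi_{t-1}(u)-2\langle F(x_t),x_t-u\rangle.\tag{2}$$
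*In particular,*
$$\sum_{t\ge2}t\|\alpha_t\|^2\le3D^2.\tag{3}$$

*Proof.* We sum Lemma 1 over the players. Since $x_t-x_{t-1}=(x_t-b_t)-2\alpha_t-\varepsilon_{t-1}$, its last term is at most
$$\tfrac3{32}\big(\|x_t-b_t\|^2+4\|\alpha_t\|^2+\|\varepsilon_{t-1}\|^2\big).$$
This gives (2). Taking $u=x^*$ and summing over $t$ gives (3). ∎

**Remark (MOG vs AOG).** AOG pulls towards the fixed point $x_1$, so its pull can stay of order $D/t$ forever. The pull in MOG is $-2\alpha_t$, and its total size is twice the length of the path of $(a_t)$. When no projection is active, unrolling MOG gives, for $t\ge3$,
$$z_t=x_1-\frac\eta3\Big(\sum_{s=2}^tg_s+\frac{t+1}2\,\bar g_t\Big),\qquad \bar g_t=\binom{t+1}4^{-1}\sum_{s=3}^t\binom s3g_s.$$
This is optimistic Follow the Regularized Leader in which the prediction $\bar g_t$ has weight $(t+1)/2$ in place of $1$. Extrapolating more aggressively than one updates is an idea also used by Hsieh et al. [2020].

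## 5 Last Round Convergence

We now show that the speed of the running average controls the gap. Let $\delta_t=F(z_t)-F(x_t)$, so that $\|\delta_t\|\le\|\varepsilon_t\|/8$. For $t\ge2$ define
$$\sigma_t=z_{t-1}-z_t+\delta_t,\qquad \omega_t=\big(\|\sigma_t\|^2+\tfrac12\|\varepsilon_t\|^2\big)^{1/2},\qquad \nu_t=\omega_t+\|\alpha_t\|,$$
and set $\nu_1=0$. The vectors
$$n_t=b_t-F(x_t)-z_t,\qquad n'_t=b_t-F(x_{t-1})-x_t$$
are normal at $z_t$ and $x_t$ respectively. Finally, let
$$v_t=F(z_t)+n_t=b_t-z_t+\delta_t=\sigma_t-2\alpha_t.$$
Then $\|v_t\|\le2\nu_t$.

**Lemma 3.** *We have*
$$\|z_t-a_t\|=(t+1)\|\alpha_{t+1}\|\le(t-1)\|\alpha_t\|+2\omega_t\qquad(t\ge2),\tag{4}$$
$$(t+1)\,\omega_{t+1}\le(t-\tfrac12)\,\omega_t+4\|\alpha_t\|\qquad(t\ge3).\tag{5}$$

*Proof.* The definitions give
$$(t+1)\alpha_{t+1}=z_t-a_t=(t-1)\alpha_t+\delta_t-\sigma_t,$$
which implies (4). The same identity shows that $w:=v_{t+1}-v_t$ equals $\sigma_{t+1}-\bar\sigma$, where
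$$\bar\sigma=\frac{(t-1)\sigma_t+2\delta_t-4\alpha_t}{t+1}.$$

Write $\varepsilon=\varepsilon_{t+1}$. We have
$$\langle w,z_{t+1}-z_t\rangle\ge\langle n_t,z_t-z_{t+1}\rangle\ge\langle n_t,\varepsilon\rangle\ge\langle n_t-n'_{t+1},\varepsilon\rangle.$$
The first step uses monotonicity of $F$ and normality of $n_{t+1}$. The second uses $\langle n_t,z_t-x_{t+1}\rangle\ge0$. The third uses $\langle n'_{t+1},x_{t+1}-z_{t+1}\rangle\ge0$.

We substitute $z_{t+1}-z_t=\delta_{t+1}-\sigma_{t+1}$ and $n_t-n'_{t+1}=\varepsilon-w+\delta_{t+1}-\delta_t$. This gives
$$\langle w,\sigma_{t+1}\rangle\le\langle w,\varepsilon+\delta_{t+1}\rangle-\|\varepsilon\|^2-\langle\delta_{t+1}-\delta_t,\varepsilon\rangle.$$
Now $2\langle w,\sigma_{t+1}\rangle=\|\sigma_{t+1}\|^2-\|\bar\sigma\|^2+\|w\|^2$, and $2\langle w,y\rangle-\|w\|^2\le\|y\|^2$ for every $y$. Therefore
$$\|\sigma_{t+1}\|^2-\|\bar\sigma\|^2\le-\|\varepsilon\|^2+\|\delta_{t+1}\|^2+2\langle\delta_t,\varepsilon\rangle\le-\tfrac12\|\varepsilon\|^2+\tfrac18\|\varepsilon_t\|^2.$$
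Thus $\omega_{t+1}$ is at most the norm of the pair $(\bar\sigma,\varepsilon_t/\sqrt8)$.

For $t\ge3$ we have $\frac18\le\frac12\big(\frac{t-1}{t+1}\big)^2$. The triangle inequality then yields
$$(t+1)\omega_{t+1}\le(t-1)\omega_t+2\|\delta_t\|+4\|\alpha_t\|.$$
Since $2\|\delta_t\|\le\omega_t/2$, inequality (5) follows. ∎

For a horizon $T\ge2$, put
$$S_T=\sum_{t=2}^T\nu_t,\qquad \Lambda_T=\sum_{t=2}^T\|\alpha_t\|,\qquad \nu^*_t=\max_{t\le k\le T}\nu_k.$$

**Lemma 4.** *For all $t,T\ge2$:*

- *(a) $\|x_t-x_{t-1}\|\le2(\nu_t+\nu_{t-1})$ and $\operatorname{Gap}(x_t)\le24LD(\nu_t+\nu_{t-1})$;*
- *(b) $\nu_t\le9D/t$;*
- *(c) $S_T\le14D+9\Lambda_T$;*
- *(d) $\sum_{t=3}^T\nu_t^*\le3S_T$.*

*Proof.* (a) We have $\|x_t-z_{t-1}\|\le\|\sigma_t\|+\frac98\|\varepsilon_t\|\le2\omega_t$. This gives the first bound, and also $\|b_t-x_t\|\le2\nu_t$. Since $n'_t$ is normal at $x_t$,
$$\eta\operatorname{Gap}(x_t)\le D\|F(x_t)+n_t'\|\le D\big(\|b_t-x_t\|+\tfrac18\|x_t-x_{t-1}\|\big)\le3D(\nu_t+\nu_{t-1}).$$

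(b) Feasibility gives $\|\alpha_t\|\le D/t$ and $\omega_t\le2D$. Hence $t\omega_t\le8D$ for $t=2,3$. Inequality (5) preserves this bound, because $(1-\frac1{2t})8D+\frac{4D}t=8D$.

(c) Summing (5) gives $\frac12\sum_{t=3}^T\omega_t\le3\omega_3+4\Lambda_T$. We then use $\omega_2,\omega_3\le2D$.

(d) Adding (4) and (5) gives $(k+1)\nu_{k+1}\le(k+3)\nu_k$ for $k\ge3$. Hence
$$\nu_t^*\le\nu_t+\sum_{k=t}^{T-1}\frac{2\nu_k}{k+1}.$$
When we sum over $t\ge3$, each index $k$ occurs fewer than $k+1$ times in the second term. ∎

**Theorem 5 (Last Round Convergence and Worst-Case Regret).** *If all players follow MOG, no safeguard is triggered and $\operatorname{Gap}(x_t)=O(LD^2/t)$ for all $t\ge2$. Against any sequence of convex losses with gradients bounded by $G$, MOG has external regret $O(LD^2+GD\sqrt T)$.*

*Proof.* The rate follows from Lemma 4(a) and (b). The same two bounds give
$$\sum_{t\ge2}\|V(x_t)-V(x_{t-1})\|^2\le16L^2\sum_{t\ge2}\frac{81D^2}{t^2}<1000L^2D^2,$$
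so no player switches.

Against arbitrary losses, the first round and the switching round each cost at most $GD$. By Lemma 1, the rounds between them cost at most $3D^2/(2\eta)+1000\eta L^2D^2=137LD^2$. The same bound covers all rounds after the first if there is no switch. After a switch, online gradient descent costs $O(GD\sqrt T)$ [Zinkevich 2003]. ∎

## 6 Mean-Anchored Optimistic Gradient with Constant Dynamic Regret

Our main result is the following.

**Theorem 6 (Constant Dynamic Regret of MOG).** *There is an absolute constant $C$ with the following property. Suppose that all players follow MOG in a monotone $L$-smooth game of dimension $d$. Then for every $T\ge2$,*
$$\frac1{LD^2}\sum_{t=2}^T\operatorname{Gap}(x_t)+\frac1D\sum_{t=2}^T\|x_t-x_{t-1}\|\le C\min\big\{d^84^d,\ \sqrt{\log T}\big\}.$$
*Consequently, the play converges to a NE along a path of finite length, and*
$$\sup_T\sum_{i=1}^NDR^i_T\le\operatorname{Gap}(x_1)+C\,d^84^d\,LD^2.$$

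*Proof Sketch.* By Lemma 4(a), it suffices to bound $S_T$. We proceed in three steps.

First, in Section 6.1, we use a *future iterate* as the comparator in (2). This shows that $(z_t)$ is self-contracted up to errors of size $t\nu_t^*$.

Second, in Section 6.2, we bound the length of any such sequence in terms of its diameter and the sum of its errors.

These errors may be as large as the movement during one doubling of time, so the two steps do not yet give a bound. Finally, in Section 6.3, we keep one iterate for every $K$ doublings. This divides the total error by $K$, while the discarded iterates cost only a factor $\sqrt K$. For large $K$ the error can be absorbed.

We now give the three steps in full.

### 6.1 The play is almost self-contracted

Fix $T$ and put $e_t=t\nu_t^*$. Lemma 4(b) gives $e_t\le9D$.

**Lemma 7.** *For $3\le i\le j\le k\le T$,*
$$\|z_j-z_k\|\le\|z_i-z_k\|+6(e_i+e_j),\tag{6}$$
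$$\Big(\sum_{t=i+1}^jt\|\alpha_t\|^2\Big)^{1/2}\le\sqrt3\,\|z_i-z_j\|+2e_i+7e_j.\tag{7}$$

*Proof.* Monotonicity of $F$ and normality of $n_k$ give
$$\langle F(x_t),x_t-z_k\rangle\ge\langle F(z_k),x_t-z_k\rangle\ge\langle v_k,x_t-z_k\rangle\ge-2\nu_k\sqrt{3\Phi_t(z_k)}.$$
For $t\ge i$, let
$$W_t=\Big(\Phi_t(z_k)+\sum_{s=i+1}^ts\|\alpha_s\|^2\Big)^{1/2}.$$
For $t>i$, inequality (2) with $u=z_k$ gives $W_t^2\le W_{t-1}^2+7\nu_kW_t$. This implies $W_t\le W_{t-1}+7\nu_k$. Since $j\nu_k\le e_j$, we obtain
$$W_j\le\sqrt{\Phi_i(z_k)}+7e_j.\tag{8}$$

Next, $\sqrt{\Phi_t(u)}$ is the norm of the triple $(z_t-u,\ \sqrt2(a_t-u),\ \varepsilon_t/\sqrt2)$. By (4), $\|z_t-a_t\|\le t\nu_t$. Hence, for $3\le t\le T$,
$$\Big|\sqrt{\Phi_t(u)}-\sqrt3\|z_t-u\|\Big|\le\sqrt2\|z_t-a_t\|+\omega_t\le2e_t.\tag{9}$$

Combining (8) and (9) gives $\sqrt3\|z_j-z_k\|\le\sqrt3\|z_i-z_k\|+2e_i+9e_j$, which implies (6). Taking $k=j$ in (8) and applying (9) at time $i$ gives (7). ∎

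### 6.2 Almost self-contracted sequences are short

Let $M=8d^2$, and let $\mathbb B$ be the unit ball of $\mathbb R^d$. We first need a lemma about nearly acute sets of directions.

**Lemma 8.** *Let $U$ be a finite set of unit vectors with pairwise inner products at least $-1/M$. Then the set*
$$\{y\in\mathbb B:\langle y,u\rangle\ge1/M\text{ for all }u\in U\}$$
*has volume at least $\frac12\,4^{-d}\operatorname{vol}(\mathbb B)$.*

*Proof.* We may assume that $U$ is nonempty. By Carathéodory's theorem, every point of its convex hull is a convex combination of at most $d+1$ of its elements. Such a point has squared norm at least $\frac1{d+1}-\frac1M\ge\frac1{4d}$. Normalizing the point of least norm gives a unit vector $c$ with $\langle c,u\rangle\ge1/(2\sqrt d)$ for all $u\in U$.

Put $\tau=\sqrt d/M$. The vectors $u+\tau c$ have pairwise inner products at least $-1/M+\tau/\sqrt d=0$. Hence the cone $\mathcal C$ that they generate is contained in its dual cone
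$$\mathcal C^*=\{y:\langle y,y'\rangle\ge0\text{ for all }y'\in\mathcal C\}.$$

Let $Q=\mathcal C^*\cap\mathbb B$. By Moreau's decomposition, every $y\in\mathbb B$ equals $y_1-y_2$ for orthogonal vectors $y_1\in\mathcal C$ and $y_2\in\mathcal C^*$. Both lie in $Q$, so $\mathbb B\subset Q-Q$. The Rogers–Shephard inequality gives $\operatorname{vol}(Q)\ge4^{-d}\operatorname{vol}(\mathbb B)$.

Every $y\in Q$ satisfies $\langle y,u\rangle\ge-\tau$ for all $u\in U$. Consider the set $(1-\frac1{2d})Q+\frac1{2d}c$, which lies in $\mathbb B$. Its points have inner product at least $-\tau+\frac1{4d^{3/2}}=\tau\ge1/M$ with every $u\in U$. Its volume is $(1-\frac1{2d})^d\operatorname{vol}(Q)\ge\frac12\operatorname{vol}(Q)$. ∎

**Lemma 9.** *Let $p_0,\dots,p_n\in\mathbb R^d$ have diameter at most $D$, and let $\theta_0,\dots,\theta_n\ge0$. Suppose that*
$$\|p_j-p_k\|\le\|p_i-p_k\|+\theta_i+\theta_j\qquad\text{for all }i<j\le k.$$
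*Then*
$$\sum_{i<n}\|p_{i+1}-p_i\|\le4^{d+1}M(D+2M\theta_n)+9M^2\sum_{i\le n}\theta_i.$$

*Proof.* Fix $i<n$. Call $j>i$ *far* if $\|p_j-p_i\|>M(\theta_i+\theta_j)$. Take far indices $j<k$, and write $A=\|p_j-p_i\|$, $B=\|p_k-p_i\|$ and $\theta=\theta_i+\theta_j$. Since $\theta<A/M$,
$$2\langle p_j-p_i,p_k-p_i\rangle\ge A^2+B^2-(B+\theta)^2\ge-2AB/M.$$
So Lemma 8 applies to the directions from $p_i$ to the far points. Let $Y_i\subset\mathbb B$ be the resulting set.

For every $y\in Y_i$ and every $j>i$,
$$\langle y,p_j-p_i\rangle\ge\frac{\|p_j-p_i\|}M-2M(\theta_i+\theta_j).\tag{10}$$
For far $j$, this follows from the definition of $Y_i$. For the other $j$, the right side is at most $-\|p_j-p_i\|$. The hypothesis and the triangle inequality also give, for every $j>i$,
$$\|p_{i+1}-p_i\|\le2\|p_j-p_i\|+\theta_i+\theta_{i+1}.\tag{11}$$

For $y\in\mathbb B$, define the penalized width
$$h_i(y)=\max_{j\ge i}\big(\langle y,p_n-p_j\rangle-2M\theta_j\big).$$
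Then $h_i\ge h_{i+1}$ everywhere, and $h_0-h_n\le D+2M\theta_n$. For $y\in Y_i$, we bound $h_i(y)$ from below by its term $j=i$. Inequalities (10) and (11) then give
$$h_i(y)-h_{i+1}(y)\ge\xi_i:=\frac{\|p_{i+1}-p_i\|-\theta_i-\theta_{i+1}}{2M}-4M\theta_i.$$
Thus the average of $h_i-h_{i+1}$ over $\mathbb B$ is at least $\frac12 4^{-d}\xi_i$, whatever the sign of $\xi_i$. Summing over $i$ gives
$$\sum_{i<n}\xi_i\le2\cdot4^d(D+2M\theta_n).$$
We multiply by $2M$ and use $2+8M^2\le9M^2$. ∎

### 6.3 Proof of Theorem 6

Let $K\ge1$ be an integer, to be chosen depending only on $d$. Take any $n\ge1$ and set $T=3\cdot2^{K(n+1)}-1$. We split $\{3,\dots,T\}$ into the blocks
$$I_l=\{t:3\cdot2^{Kl}\le t<3\cdot2^{K(l+1)}\},\qquad l=0,\dots,n.$$
Let $t_l$ minimize $e_t$ over $I_l$. Since $e_t/t=\nu_t^*$ and $\sum_{t\in I_l}1/t\ge K/2$, Lemma 4(d) gives
$$E:=\sum_{l=0}^ne_{t_l}\le\frac2K\sum_{t=3}^T\nu_t^*\le\frac{6S_T}K.\tag{12}$$

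By (6), Lemma 9 applies to $p_l=z_{t_l}$ with $\theta_l=6e_{t_l}\le54D$. It yields
$$P:=\sum_{l<n}\|z_{t_{l+1}}-z_{t_l}\|\le500M^2(4^dD+E).\tag{13}$$

The times $t_l$ cut $(1,T]$ into intervals $(i,j]$, each with $\sum_{t\in(i,j]}1/t\le\ln(j/i)\le2K$. On each interval, Cauchy–Schwarz gives
$$\sum_{t=i+1}^j\|\alpha_t\|\le\sqrt{2K}\Big(\sum_{t=i+1}^jt\|\alpha_t\|^2\Big)^{1/2}.$$
We apply (3) to the first and last intervals, and (7) to the others. This gives
$$\Lambda_T\le\sqrt{2K}\,\big(2\sqrt3D+\sqrt3P+9E\big).$$
Together with Lemma 4(c), (13) and (12), this shows that for an absolute constant $C_0$,
$$S_T\le C_0M^2\sqrt K\,(4^dD+E)\le C_0M^2\sqrt K\,4^dD+\frac{6C_0M^2}{\sqrt K}\,S_T.$$

We choose $K=\lceil(12C_0M^2)^2\rceil$, so that the last term is at most $S_T/2$. Since $S_T$ is a finite sum, we conclude that
$$S_T=O(M^44^dD)=O(d^84^dD).$$
As $n$ is arbitrary and $S_T$ is nondecreasing in $T$, this bound holds for every horizon.

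For the dimension-free bound, (3) and Cauchy–Schwarz give $\Lambda_T\le D\sqrt{3\ln T}$. Lemma 4(c) then gives $S_T=O(D\sqrt{\log T})$.

By Lemma 4(a), the cumulative gap from round 2 on is at most $48LD\,S_T$, and the path length is at most $4S_T$. This proves the first claim, and (1) gives the bound on dynamic regret. A sequence of finite length converges. Its limit has zero gap by continuity, so it is a NE. ∎

**Remark (Other notions of regret).** Every term of $DR_T^i$ is nonnegative and dominates the gain from any deviation in that round. So Theorem 6 also bounds the regret on every time interval against every map $\mathcal X^i\to\mathcal X^i$, including full swap regret. The bound on path length means that regret stays bounded if players also pay a cost proportional to their movement.

## 7 Dependence on the Dimension

The next theorem shows that exponential dependence on $d$ is a real feature of MOG. It concerns the path length and the cumulative gap, which is the dynamic regret of the linearized losses. It is not a lower bound for all algorithms.

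**Theorem 10.** *For every even $d$, there are a monotone game of dimension $d$, with $L=1$ and $D=40\sqrt d$, and a starting point from which MOG satisfies*
$$\sum_{t\ge2}\operatorname{Gap}(x_t)\ge\frac{2^{d/4}}3\qquad\text{and}\qquad\sum_{t\ge2}\|x_t-x_{t-1}\|\ge\frac{2^{d/4}}3.$$

*Proof Sketch.* We take an exponentially long self-contracted helix. We then push the play along it with a sequence of half-space penalties, each much weaker than the previous one. Self-contraction ensures that old penalties do not become active again. The full proof is in Appendix A.

## 8 Conclusion

We have shown that uncoupled no-regret players can have bounded dynamic regret in every smooth monotone game. Apart from the first round, the bound depends only on the dimension, the smoothness and the diameter. The algorithm, MOG, keeps the $O(1/t)$ last round rate and the $O(\sqrt T)$ worst-case regret. It remains open whether an equally simple algorithm can have a horizon-independent bound that is polynomial in $d$.

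## References

- O. Abbadi, R. Laraki, P. Mertikopoulos. 2026. Constant regret in general games via higher-order optimism. arXiv:2609.04113.
- J. K. Alcala, Y. T. Chow, M. Sunkula. 2023. Moving anchor extragradient methods for smooth structured minimax problems. Preprint.
- R. I. Boţ, E. R. Csetnek, D.-K. Nguyen. 2022. Fast OGDA in continuous and discrete time. arXiv:2203.10947.
- Y. Cai, A. Oikonomou, W. Zheng. 2022. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*.
- Y. Cai, W. Zheng. 2023. Doubly optimal no-regret learning in monotone games. *ICML*.
- A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant. 2015. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.*
- C. Gupta, S. Balakrishnan, A. Ramdas. 2021. Path length bounds for gradient descent and flow. *JMLR*.
- B. Halpern. 1967. Fixed points of nonexpanding maps. *Bull. AMS*.
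- Y.-G. Hsieh, K. Antonakopoulos, P. Mertikopoulos. 2021. Adaptive learning in continuous games: optimal regret bounds and convergence to Nash equilibrium. *COLT*.
- Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. 2020. Explore aggressively, update conservatively. *NeurIPS*.
- M. Liu, G. Farina, A. Ozdaglar. 2026. Constant individual regret in general games. arXiv:2608.31166.
- P. Manselli, C. Pucci. 1991. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*.
- Y. Ouyang, Y. Xu. 2021. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*
- J. Perolat et al. 2021. From Poincaré recurrence to convergence in imperfect information games. *ICML*.
- L. D. Popov. 1980. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes*.
- A. Rakhlin, K. Sridharan. 2013. Optimization, learning, and games with predictable sequences. *NeurIPS*.
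- C. A. Rogers, G. C. Shephard. 1957. The difference body of a convex body. *Arch. Math.*
- J. B. Rosen. 1965. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica*.
- T. Salimans et al. 2016. Improved techniques for training GANs. *NeurIPS*.
- M. Sedlmayer, D.-K. Nguyen, R. I. Boţ. 2023. A fast optimistic method for monotone variational inequalities. *ICML*.
- C.-Y. Wei, C.-W. Lee, M. Zhang, H. Luo. 2021. Linear last-iterate convergence in constrained saddle-point optimization. *ICLR*.
- T. Yoon, E. K. Ryu. 2021. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*.
- M. Zinkevich. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Missing Proofs

**Lemma 11.** *Let $d$ be even and $H=(2^{d/2}-1)^{1/2}$. There are a smooth unit-speed curve $\Gamma:[0,H]\to2\mathbb B$ and a number $c>0$ such that*
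$$\langle\Gamma'(s),\Gamma(s')-\Gamma(s)\rangle\ge c(s'-s)\qquad\text{for all }s\le s'.$$

*Proof.* For $s\in[0,1]$, let
$$\gamma(s)=\big(32^{-j/2}\cos(8^js),\ 32^{-j/2}\sin(8^js)\big)_{0\le j<d/2}.$$
This curve lies in $2\mathbb B$ and has constant speed $H$. Moreover,
$$\langle\gamma'(s),\gamma(s+\tau)-\gamma(s)\rangle=\varphi(\tau):=\sum_{0\le j<d/2}4^{-j}\sin(8^j\tau).$$

We claim that $\varphi>0$ on $(0,1]$. This is clear if $8^j\tau\le\pi$ for all $j$. Otherwise, let $k\ge1$ be the first index with $8^k\tau>\pi$. The terms with $j<k$ are nonnegative, and those with $j\ge k$ sum to at least $-\frac43\,4^{-k}$. There are two cases.

- If $8^{k-1}\tau\le\pi/2$, term $k-1$ is at least $4\sin(\pi/8)\,4^{-k}>\frac32\,4^{-k}$.
- Otherwise $k\ge2$, and term $k-2$ is at least $16\sin(\pi/16)\,4^{-k}>3\cdot4^{-k}$.

This proves the claim. Since $\varphi'(0)>0$, the ratio $\varphi(\tau)/\tau$ has a positive lower bound on $(0,1]$. We take $\Gamma(s)=\gamma(s/H)$. ∎

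**Proof of Theorem 10.** We use $d$ players, each with strategy set $[-20,20]$. They share a convex loss $f\ge0$ with $1$-Lipschitz gradient, and they start at $x_1=\Gamma(0)$.

Suppose that $f$ has a zero $u$ with $\|u\|\le3$. By (2), $\Phi_t(u)$ is nonincreasing and at most $75$. Hence $x_t$ and $z_t$ have norm at most $18$, and no projection is active. With $m_t=(z_t+2a_t)/3$, it follows that
$$m_t-m_{t-1}=-\tfrac1{24}\nabla f(x_t),\qquad \operatorname{Gap}(x_t)\ge\|\nabla f(x_t)\|.\tag{14}$$
By Theorem 6, $x_t$ converges to an interior NE, which is a zero of $f$. The sequences $z_t$, $a_t$ and $m_t$ have the same limit. By convexity, $\|m_t-p\|\le\sqrt{\Phi_t(p)}$ for every $p$.

*The construction.* Let $\rho>0$ be sufficiently small in terms of $\Gamma$. Constants in $O(\cdot)$ below depend only on $\Gamma$. Starting from $p_0=\Gamma(0)$ and $s_0=0$, we build the losses
$$f_n(x)=\sum_{j<n}\frac{\lambda_j}2\big(\rho-\langle w_j,x-p_j\rangle\big)_+^2,\qquad w_j=\Gamma'(s_j),\quad 0<\lambda_j\le2^{-j-1}.$$
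Here $p_n$ is the limit of the play under $f_n$, and $s_{j+1}=s_j+\|p_{j+1}-p_j\|$. We maintain three properties, all of which hold for $f_0=0$.

1. The loss $f_n$ has a zero of norm at most $3$. In particular, $f_n(p_n)=0$.
2. For $j<n$, we have $\rho\le s_{j+1}-s_j\le5\rho$ and $\|p_{j+1}-p_j-(s_{j+1}-s_j)w_j\|\le\rho^{3/2}$.
3. In the play under $f_n$, there are times $\tau_0<\dots<\tau_{n-1}$ with $\Phi_{\tau_j}(p_j)<\rho^4$.

*The inductive step.* Suppose that $s_n\le H$. By property 2 and smoothness of $\Gamma$, for all $i\le n$,
$$\big\|p_n-p_i-\big(\Gamma(s_n)-\Gamma(s_i)\big)\big\|\le O(\sqrt\rho)\,(s_n-s_i).$$
Therefore $\|p_n\|\le5/2$, and Lemma 11 gives $\langle w_i,p_n-p_i\rangle\ge\frac c2(s_n-s_i)$.

Call $i\le n$ *recent* if the $i$-th term of $f_{n+1}$ is positive somewhere within distance $5\rho$ of $p_n$. This notion does not depend on $\lambda_n$. A recent index satisfies $\langle w_i,p_n-p_i\rangle<6\rho$. Hence $s_n-s_i\le12\rho/c$ and $\|w_i-w_n\|=O(\rho)$. In particular, $\langle w_i,w_n\rangle\ge0$. Since $f_n(p_n)=0$, it follows that $u=p_n+\rho w_n$ is a zero of $f_{n+1}$. This gives property 1.

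Choose a time $\tau_n$, later than all previous $\tau_j$, with $\Phi_{\tau_n}(p_n)<\rho^4$ in the play under $f_n$. The first $\tau_n$ iterates under $f_{n+1}$ depend continuously on $\lambda_n$. We choose $\lambda_n$ so small that the strict inequalities at $\tau_0,\dots,\tau_n$ persist. This gives property 3.

Under $f_{n+1}$, we now have $\sqrt{\Phi_{\tau_n}(u)}\le\rho^2+\sqrt3\rho\le2\rho$. Since $\Phi_t(u)$ is nonincreasing, $\|x_t-p_n\|\le5\rho$ for all $t\ge\tau_n$. Also, $f_{n+1}(p_{n+1})=0$ forces $\langle w_n,p_{n+1}-p_n\rangle\ge\rho$. Thus $\rho\le s_{n+1}-s_n\le5\rho$.

By (14), $p_{n+1}-m_{\tau_n}$ is a nonnegative combination of the vectors $w_i$ with recent $i$. Let $\mu$ be the sum of its coefficients. Then
$$\|p_{n+1}-p_n-\mu w_n\|\le\rho^2+O(\rho)\,\mu.$$
This forces $\mu\le6\rho$. Therefore $p_{n+1}-p_n=(s_{n+1}-s_n)w_n+O(\rho^2)$, which gives property 2.

*The final game.* Each step increases $s_n$ by at least $\rho$, so there is a first $n$ with $s_n>H$. Consider the play under this $f_n$. Both $(x_t)$ and $(m_t)$ pass within $2\rho^2$ of $p_0,\dots,p_{n-1}$ in this order, and both converge to $p_n$. Each of the two sequences therefore has length at least
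$$\sum_{j<n}\big(s_{j+1}-s_j-4\rho^2\big)\ge\frac H2\ge\frac{2^{d/4}}3.$$
By (14), the cumulative gap is at least $24$ times the length of $(m_t)$. ∎
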